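# Ordering Versus Selecting Demonstrations in Maximum-Likelihood In-Context Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In-context learning can be modeled as maximum-likelihood estimation in a $K$-dimensional exponential family, where $n$ typical demonstrations give a Kullback–Leibler risk of order $1/n$. This work studies what a designer who knows the target task gains by selecting and ordering the demonstrations. The learner weights demonstrations by position, and the Fisher information at the query is nonsingular. For suitable weights that all tend to one, a polynomial-time reordering of $n$ random demonstrations attains risk $n^{-(2-\varepsilon)n/K}$ with high probability, and the constant $2$ is optimal. This is proved for fixed $K$ when the scores are bounded and have an almost everywhere continuous density, and for the Gaussian location model with $\log^5 n\le K\le n^{\varepsilon/100}$. For polynomial-size problems with weights on a grid of inverse-polynomial step $\tau$, a worst-case lattice assumption implies a barrier at $\tau^2/n^2$, up to model-dependent factors, in Gaussian and randomly perturbed softmax models. In one Gaussian model the polynomial-time optimum is $K^2\tau^2/n^2$ up to a factor $K^\varepsilon$ for uniform, linear, and window weights, although exponentially better prompts exist.

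## I. Introduction

Large language models (LLMs) can take up a new task from demonstrations placed in the prompt, a capability known as in-context learning (ICL). Its accuracy depends strongly on which demonstrations are shown and in what order [2], [3]. Practitioners therefore search over prompts [4], [5]. It is natural to ask how much such a search can gain, and how much of the gain is reachable in polynomial time.

Liu, Tang, and Huang [1] provide a model in which this question can be posed. They regard the LLM as computing the maximum-likelihood estimator (MLE) of a $K$-dimensional task parameter, and they measure the Kullback–Leibler (KL) divergence at a query. For exponential families, the leading term of their expected risk is $\operatorname{tr}\{J_{\mathrm Q}\bar J^{-1}\}/(2n)$. Here $J_{\mathrm Q}$ is the Fisher information matrix (FIM) at the query and $\bar J$ is the average FIM of the demonstrations. Selection and ordering are among their motivations. However, their formula averages over the answers, which a prompt designer can see, and their learner is blind to order.

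One line of related work concerns subsets that imitate a population. Herding and balancing methods [6]–[8] match a finite-dimensional mean to within roughly $1/n$, which corresponds to risk $n^{-2}$. Random subset-sum theorems [9], [10] show that far better subsets exist, but give no efficient way to find them. Worst-case and statistical limits of selection are studied in [11]–[13]. Vafa and Vaikuntanathan [14] proved, under lattice assumptions, that very small signed sums of Gaussian vectors are hard to find.

Another line obtains exponential accuracy by successive refinement, as in $\beta$-expansions [15], sparse regression codes [16], and iterative teaching [17]. These schemes draw each term from a reusable alphabet or a fresh codebook. In the ordering problem, every demonstration must be used exactly once, and all weights are almost equal.

In this work, we add position weights to the learner of [1] and compare ordering with selection. A position bias too small to affect the leading-order risk of a typical prompt can make almost all the information in an ordering efficiently usable. Without position bias, efficient selection can be stuck at $n^{-2}$. The main contributions are the following:

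- we determine the optimal risk exponent of ordering and attain it in polynomial time, for bounded scores with an almost everywhere continuous density in fixed dimension and for the Gaussian location model in growing dimension;
- we derive a non-asymptotic bound for arbitrary inputs with bounded scores, which for long enough prompts gives the rate $n^{-4}$ under a linear bias and an exponential rate under a window bias; and
- we prove lower bounds for all polynomial-time designers under a lattice assumption, which in a Gaussian model match the upper bounds in $n$, in the precision of the weights, and in $K$ up to $K^\varepsilon$.

*Notation*: The Euclidean and operator norms are denoted by $\|\cdot\|$, and $\preceq$ is the semidefinite order. We write $[n]=\{1,\dots,n\}$. The letter $C$ denotes absolute constants that may change from line to line. A probability is *negligible* if it decays faster than every inverse polynomial.

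## II. Problem Formulation

The answer $y$ to an input $x$ follows the exponential family
$$P^{(\beta)}(y|x)=P_0(y|x)\exp\big(\beta^{\mathrm T}f(x,y)-b(\beta,x)\big),$$
where $b(\cdot,x)$ is finite on $\mathbb R^K$. The FIM is $J(\beta;x)=\nabla^2b(\beta,x)$. A *pool* consists of $N\ge n\ge 8$ demonstrations $(x_j,y_j)$. Given the inputs, the answers are independent and follow the true task $\alpha$.

A *prompt* is a map $\pi:[n]\to[N]$, with position $1$ nearest to the query $x_{\mathrm Q}$. If $N=n$ and $\pi$ is a bijection, it is an *ordering*. The LLM has weights $w_i\in[1,2]$, fixed before the pool is drawn, and computes
$$\alpha_\pi=\arg\max_{\beta}\sum_{i=1}^n w_i\log P^{(\beta)}(y_{\pi(i)}|x_{\pi(i)}).$$
Unit weights give the learner of [1]. The risk of the prompt is
$$D(\pi)=D_{\mathrm{KL}}\big(P^{(\alpha)}(\cdot|x_{\mathrm Q})\,\big\|\,P^{(\alpha_\pi)}(\cdot|x_{\mathrm Q})\big),$$
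with $D(\pi)=\infty$ if there is no unique maximizer. The metric of [1] is the expectation of $D$ for a fixed prompt. Our results bound $D$ with high probability.

A *designer* sees the pool, the model, the weights, and $\alpha$, and outputs a prompt. Knowledge of $\alpha$ strengthens the lower bounds, and Theorem 2 allows an estimate in its place. Define the scores and the *residual* as
$$s_j(\beta)=f(x_j,y_j)-\nabla b(\beta,x_j),\qquad R_\beta(\pi)=\sum_{i=1}^n w_is_{\pi(i)}(\beta).$$
We omit $\beta$ when $\beta=\alpha$, and write $J_j=J(\alpha;x_j)$.

The following assumptions involve a number $L\ge1$. Let $\mathcal B$ be the ball of radius $1/(4L)$ about $\alpha$.

1. (normalization) $\frac12I\preceq\frac1N\sum_jJ_j\preceq2I$.
2. (bounded scores) There are events $E_j$, each determined by $y_j$, with $\sum_j\mathbb P(E_j^c)\le1/n$. Given $E_j$, the score $s_j$ has mean zero, norm at most $L$, and covariance between $J_j/2$ and $J_j$.
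3. (stable FIM) $\frac12J(\alpha;x)\preceq J(\beta;x)\preceq2J(\alpha;x)$ for $\beta\in\mathcal B$, at the query and at every pool input.
4. (nonsingular query) $c_2I\preceq J(\alpha;x_{\mathrm Q})\preceq c_1I$ with $c_2>0$.

Assumption 1 is a choice of coordinates when the average FIM is nonsingular. For a finite vocabulary, Assumptions 2 and 3 hold if all embeddings $f(x,y)$ have norm at most $L/2$, since probabilities then change by at most a factor $e^{1/4}$ on $\mathcal B$. Assumptions 1 and 2 imply $J_j\preceq2L^2I$ and $K\le4L^2$.

A running example is the *topic model*. Split the coordinates into $T$ blocks of size $d=K/T$, with projections $\Pi_1,\dots,\Pi_T$. An input is a topic $t$, and its answer is $\mathcal N(\sqrt T\,\Pi_t\alpha,I)$. Each topic occurs $N/T$ times in the pool. The answer to the query is $\mathcal N(\alpha,I)$. If $d\ge C\log N$, the assumptions hold with $L=2\sqrt K$, $E_j=\{\|s_j\|\le L\}$, and $c_1=c_2=1$.

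The case $T=1$ is the *location model*, an instance of the Gaussian example in [1]. There, for weights in $[1,1+\theta]$, any fixed ordering has
$$\frac K{2n}\le\mathbb ED=\frac{K\sum_iw_i^2}{2(\sum_iw_i)^2}\le(1+\theta^2)\frac K{2n}.\tag{1}$$

The next lemma relates the risk to the residual.

**Lemma 1.** *Let Assumptions 3 and 4 hold at the query, and put $H(\beta)=\sum_iw_iJ(\beta;x_{\pi(i)})$.*

*(i) Suppose $H\succeq\lambda I$ on $\mathcal B$ and $\|\beta-\alpha\|+\|R_\beta(\pi)\|/\lambda<1/(4L)$. Then $\|\alpha_\pi-\beta\|\le\|R_\beta(\pi)\|/\lambda$ and $D(\pi)\le c_1\|\alpha_\pi-\alpha\|^2$.*

*(ii) Suppose $H\preceq\Lambda I$ on $\mathcal B$. Then $D(\pi)\ge\frac{c_2}4\min\{\|R(\pi)\|/\Lambda,\,1/(4L)\}^2$.*

*Proof:* The KL divergence is convex in the estimated parameter and is minimized at $\alpha$. On $\mathcal B$ its Hessian lies between $c_2I/2$ and $2c_1I$. The weighted log-likelihood has gradient $R_\beta(\pi)$ and Hessian $-H(\beta)$.

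In (i), its derivative along every ray from $\beta$ is negative beyond distance $\|R_\beta(\pi)\|/\lambda$. This locates the maximizer, and strict concavity on $\mathcal B$ makes it unique. In (ii), either $\alpha_\pi\notin\mathcal B$, or integrating the Hessian gives $\|R(\pi)\|\le\Lambda\|\alpha_\pi-\alpha\|$. ∎

## III. Asymptotic Performance of the Best Ordering

We first allow the designer only to reorder a random prompt. Running time in this section counts arithmetic operations.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$, let $N=n\to\infty$, and suppose one of the following holds.*

*(a) The model is fixed and satisfies Assumptions 3 and 4. The demonstrations are i.i.d., $\mathbb EJ_1=I$, $\|s_1\|\le L$, and $s_1$ has a density that is continuous almost everywhere.*

*(b) The model is the location model with $\log^5n\le K\le n^{\varepsilon/100}$.*

*Then the following statements hold.*

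*(i) There are weights $1\le w_i\le1+n^{-1/4}$ and a randomized polynomial-time designer whose ordering satisfies*
$$D(\pi)\le n^{-(2-\varepsilon)n/K}$$
*with probability tending to one.*

*(ii) For any weights in $[1,2]$, with probability tending to one, every ordering satisfies*
$$D(\pi)\ge n^{-(2+\varepsilon)n/K}.$$

*Proof:* Part (i) is proved in the Appendix. For (ii), let $\varphi$ be the density of $s_1$ and put $\delta=n^{-n/K}$. The coefficient of $s_1$ in $R(\pi)$ is at least one. Conditioning on the other scores gives
$$\mathbb P\big(\varphi(s_1)\le n,\ \|R(\pi)\|\le\delta\big)\le n(2\delta)^K.$$
The sum over all orderings is $n!\,n2^Kn^{-n}\to0$, and $\mathbb P(\varphi(s_1)>n)\to0$. Assumption 1 holds with probability tending to one, so Lemma 1(ii) applies with $\Lambda=8n$. The resulting polynomial factor is absorbed because $n/K\to\infty$. ∎

*Remark 1:* An ordering carries $\log n!$ nats. Theorem 1 shows that almost all of them can be converted efficiently into precision about the $K$ task coordinates. The bias is so small that the risk (1) of a fixed ordering is unchanged to first order. In case (a), the density may come from the randomness of the input, so a finite vocabulary is allowed. The weights must be specified to very high precision, and Section V shows what happens at limited precision.

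## IV. Non-Asymptotic Bound of the Risk

The next result needs neither a density nor random inputs. It uses the differences between weights.

Set $w_i=0$ for $n<i\le N$, and call the elements of $[N]$ *slots*. A *ladder* is a collection of disjoint pairs of slots, at most $n/2$ of which contain a slot beyond $n$. It is divided into *rungs* $B_1,\dots,B_h$ of sizes $m_1,\dots,m_h$. The two weights in each pair of $B_t$ differ by an amount in $[\delta_t,4\delta_t]$, and
$$m_t\ge C_0L^2\log n,\qquad m_t\delta_t\ge C_0L\,\delta_{t-1}\sqrt{m_{t-1}\log n}.\tag{2}$$
Here $m_0=nL^2$, $\delta_0=1$, and $C_0$ is a large absolute constant. Condition (2) lets each rung absorb the rounding error of the preceding one.

**Theorem 2.** *Suppose Assumptions 1–4 hold and a ladder is given. Let $\beta$ be a target, possibly depending on the pool, with $\|\beta-\alpha\|\le n^{-1/2}$. Given $\beta$, a randomized polynomial-time algorithm returns, with probability at least $1-2/n$, a prompt of distinct demonstrations with*
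$$\|\alpha_\pi-\beta\|\le C\sqrt K\,L\,\delta_h/n.$$
*In particular, $\beta=\alpha$ gives $D(\pi)\le Cc_1KL^2\delta_h^2/n^2$.*

*Proof:* We prove a slightly stronger claim, which the Appendix uses. For any given $z$ with $\|z\|\le m_1\delta_1/(800L)$, the algorithm achieves
$$\|R_\beta(\pi)+z\|\le6\sqrt K\,L\,\delta_h.\tag{3}$$
Since $m_1\delta_1\le2n$, condition (2) implies $\sqrt n\ge\frac12C_0L^2\sqrt{\log n}$. We condition on all the events $E_j$.

*Step 1: A random arrangement.* Place the pool in the slots uniformly at random. We will only exchange demonstrations within pairs, as in the halving step of [7]. For a pair $p$, let $g_p$ be its weight difference and $d_p$ the difference of its two scores at $\beta$. Put $u_p=g_pd_p/2$. Then
$$R_\beta(\pi)+z=R_0+\sum_pe_pu_p,\qquad e_p\in\{-1,1\},$$
where $R_0$ is computed with both weights of each pair replaced by their average.

We use the matrix Chernoff bound [19, Thm. 1.1], [20, Thm. 2.2]. Consider positive semidefinite $K\times K$ matrices of norm at most $U$, either independent or sampled without replacement. If their sum has expectation between $\mu_1I$ and $\mu_2I$, then it lies between $\mu_1I/2$ and $2\mu_2I$, except with probability $2Ke^{-\mu_1/(8U)}$.

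Thus the FIMs in a fixed set $S$ of slots sum to a matrix between $|S|I/4$ and $4|S|I$, except with probability $2Ke^{-|S|/(32L^2)}$. Apply this to each rung, to the set of all slots occurring in $R_0$, and to the set $S_0$ of prompt positions not paired with a slot beyond $n$.

For $\beta=\alpha$, the $d_p$ are independent given the arrangement. A second application of the bound gives $m_tI/8\preceq\sum_{p\in B_t}d_pd_p^{\mathrm T}\preceq16m_tI$. Also, $R_0-z$ is a sum of at most $2n$ independent centered vectors of norm at most $2L$. The bounded-differences inequality gives
$$\|R_0-z\|\le CL\sqrt{n\log n}.\tag{4}$$
For large $C_0$, all these bounds hold except with probability $1/(2n)$.

Passing from $\alpha$ to $\beta$ changes each score by at most $4L^2/\sqrt n\le8/C_0$, and changes $R_0$ by at most $32\sqrt n$. Hence (4) remains valid for every admissible $\beta$. Moreover, $G_t=\sum_{p\in B_t}u_pu_p^{\mathrm T}$ satisfies, for $p\in B_t$,
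$$\frac{m_t\delta_t^2}{64}I\preceq G_t\preceq128m_t\delta_t^2I,\qquad\|u_p\|\le6L\delta_t,\qquad\|G_t^{-1}u_p\|\le\frac{384L}{m_t\delta_t}.\tag{5}$$

*Step 2: Descending the ladder.* At rung $t$, put $a_p=-u_p^{\mathrm T}G_t^{-1}R_{t-1}$, so that $R_{t-1}+\sum_{p\in B_t}a_pu_p=0$. Declare failure if some $|a_p|>1$. Otherwise, for $t<h$, draw independent signs $e_p$ with means $a_p$ and set
$$R_t=R_{t-1}+\sum_{p\in B_t}e_pu_p=\sum_{p\in B_t}(e_p-a_p)u_p.$$
The first rung cannot fail, by (2), (4), and (5). For $t\ge2$, condition on everything before the signs of rung $t-1$. Hoeffding's inequality gives $\mathbb P(|a_p|>1)\le2e^{-1/(2v)}$, where
$$v=128m_{t-1}\delta_{t-1}^2\Big(\frac{384L}{m_t\delta_t}\Big)^2\le\frac C{C_0^2\log n}.$$
There are at most $n$ pairs, so the total failure probability is at most $1/(2n)$.

*Step 3: The last rung.* We use classical linear-algebraic rounding [21]. Move the $a_p$ along linear dependencies among the $u_p$ until at most $K$ of them lie in $(-1,1)$. Round these one at a time, choosing the sign that gives the smaller residual. A random sign with mean $a_p$ would increase the expected squared residual by at most $\|u_p\|^2$, so the better sign does no worse. This proves (3).

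The demonstrations in $S_0$ remain in the prompt, and $|S_0|\ge n/2$. Hence $H\succeq nI/16$ on $\mathcal B$. The lower bound on $n$ allows us to apply Lemma 1(i) to (3) with $z=0$. ∎

The following corollary evaluates the bound for three kinds of weights.

**Corollary 1.** *Suppose Assumptions 1–4 hold, $0<\theta\le1$, and $\theta^2n\ge CL^4\log^2n$ for a large enough $C$. With probability at least $1-2/n$, a polynomial-time designer attains the following bounds.*

*(i) (uniform) If $w_i=1$ and $N\ge2n$, then $D\le Cc_1KL^2/n^2$.*

*(ii) (ramp) If $\theta/(2n)\le w_i-w_{i+1}\le\theta/n$ for $i<n$, then $D\le Cc_1KL^2\theta^2/n^4$.*

*(iii) (window) Let $m=\lceil4C_0^2L^2\log n\rceil$, $n_0=\lfloor n/4\rfloor$, and $0\le\tau\le\theta/4$. Let $w_i-1$ equal $\theta\min\{1,2^{-(i-n_0)/m}\}$ rounded down to a multiple of $\tau$, with no rounding if $\tau=0$. Then*
$$D\le Cc_1KL^2n^{-2}\max\{\tau,\,2^{-n/(4m)}\}^2.$$

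*Parts (ii) and (iii) hold even for $N=n$.*

*Proof:* For (i), use one rung that pairs $\lfloor n/2\rfloor$ positions with slots beyond $n$.

For (ii), let $m'=\lfloor n/20\rfloor$ and take five disjoint intervals of $4m'$ positions. The $t$-th interval contains $m'$ disjoint pairs at distance $\ell_t=\lceil(m')^{(5-t)/4}\rceil$. Put $\delta_t=\ell_t\theta/(2n)$. Then $m_1\delta_1\ge\theta n/C$, and $\delta_{t-1}/\delta_t\le2n^{1/4}$ for $t\ge2$. Hence (2) holds, and $\delta_5=\theta/(2n)$.

For (iii), pair early positions with distinct positions in $(n/2,n]$, whose weights exceed one by at most $\theta2^{-n/(4m)}$. Among the first $n_0$ positions, form rungs of sizes $2^jm,2^{j-1}m,\dots,m$, with $j$ maximal subject to $2^{j+1}m\le n_0$. These rungs have gap parameter $\theta/2$, and $m_1\delta_1\ge\theta n_0/8$.

Next, form a rung from each interval $(n_0+(t-1)m,\,n_0+tm]$ with
$$1\le t\le\min\{n/(4m),\,\log_2(\theta/\tau)\}-2.$$
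Its gaps lie in $[\theta2^{-t-1},\theta2^{-t+1}]$. From one rung to the next, either the size or the gap parameter is halved. The choice of $m$ therefore gives (2), and $\delta_h\le4\max\{\tau,2^{-n/(4m)}\}$. ∎

*Remark 2:* Part (i) is the familiar balancing rate and is included for comparison. Parts (ii) and (iii) surpass it without replacing any demonstration. If $\alpha$ is unknown, the target in Theorem 2 can be an estimate from a much larger data set, which the prompt then reproduces. If $L^2=O(K)$ and $\tau=0$, the exponent in (iii) is within a factor $O(\log^2n)$ of that in Theorem 1, even for discrete demonstrations.

## V. Computational Limit of Prompt Design

We now bound what any efficient designer can achieve. Given a $k$-dimensional lattice, the problem $\mathrm{SIVP}_\gamma$ asks for $k$ linearly independent lattice vectors whose maximum length is within a factor $\gamma$ of the optimum. We use the following standard cryptographic hypothesis.

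**Lattice assumption.** For every constant $c$, no randomized polynomial-time algorithm solves worst-case $\mathrm{SIVP}_{k^c}$ for infinitely many $k$.

In this section, $K\to\infty$ and all weights are integer multiples of some $\tau\le1$. The numbers $n$, $N$, and $1/\tau$ are polynomially bounded in $K$. The task, the weights, and the deterministic parts of the model are computable in polynomial time. Algorithms may read real numbers to any polynomial precision. The designer may select, reorder, and repeat demonstrations.

**Theorem 3.** *Under the lattice assumption, the following events have negligible probability for every polynomial-time designer.*

*(i) In the topic model with $d\ge K^\varepsilon$, for fixed $\varepsilon\in(0,1]$, the event*
$$D(\pi)\le TK^{1-\varepsilon}\tau^2/n^2.$$

*(ii) Take any softmax model with a vocabulary of polynomial size. Add independent $\mathcal N(0,\sigma^2I)$ noise, $0<\sigma\le1$, to each pool embedding $f(x_j,y)$, and draw the answers from the perturbed model. Suppose the query satisfies Assumptions 3 and 4. For $0<\eta<1$, let $\mathcal E$ be the event that all pool embeddings have norm at most $L/2$ and every observed answer has probability at most $1-\eta$. The negligible event is*
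$$\mathcal E\cap\Big\{D(\pi)<c_2\Big(\frac{\sigma\eta}{L^2}\Big)^2\frac{\tau^2}{n^2}\Big\}.$$

The proof uses the next lemma. Its reduction follows the route sketched in [14, Sec. 1.1.3]. We allow arbitrary means and variances so that it applies to softmax scores.

**Lemma 2.** *Let $W$ be a polynomial in $k$. A polynomial-time algorithm chooses $\mu_j\in\mathbb R^k$ and $\sigma_j\ge1$ for $j\in[W]$, and then receives independent vectors $z_j\sim\mathcal N(\mu_j,\sigma_j^2I)$. Under the lattice assumption, it has negligible probability of finding a nonzero $c\in\mathbb Z^W$ with $\|c\|_1\le W$ and $\|\sum_jc_jz_j\|\le k^{-2}$.*

*Proof:* We use the following theorem [22], [23, Prop. 5.7]. Let $B$ and the number of columns be polynomially bounded, and let $q\ge B\,\omega(\sqrt{k\log k})$ be prime. Given a uniform matrix $A$ over $\mathbb Z_q$ with $k$ rows, suppose one can find, with non-negligible probability, a nonzero integer vector $x$ with $\|x\|\le B$ and $Ax=0\bmod q$. Then one can solve worst-case SIVP within a factor $B\,\tilde O(\sqrt k)$.

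Choose a prime $q\in[Wk^2,2Wk^2]$. Write $A=[A_1|A_2]$, where $A_1$ is square and $A_2$ has $W$ columns. With probability at least $1/2$, the matrix $A_1$ is invertible. The columns $a_j$ of $A_1^{-1}A_2$ are then independent and uniform.

Draw $u_j$ uniformly from $[0,1)^k$. Sample $z_j$ from the coset $k^{-1}\big((a_j+u_j)/q+\mathbb Z^k\big)$, with probabilities proportional to the density of $\mathcal N(\mu_j,\sigma_j^2I)$. This can be done efficiently, coordinate by coordinate [23]. By Poisson summation, a Gaussian of variance at least one, reduced modulo $1/k$, is within $e^{-k^2}$ of uniform in total variation. Hence the joint law of the $z_j$ is negligibly far from the required one.

If the algorithm succeeds, then $e=\sum_jc_j(u_j-kqz_j)$ is an integer vector with $e+\sum_jc_ja_j=0\bmod q$. Thus $(e,c)$ is a nonzero solution for $A$. Its norm is at most $W\sqrt k+q/k+W\le3q/k$, so the quoted theorem applies with $B=3q/k$. ∎

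*Proof of Theorem 3:* For (i), write $s_j=\sqrt T\,g_j$, where $g_j$ is standard normal on the block of its topic. Let $W_t$ be the total weight given to topic $t$, and let $Z_t$ be the corresponding weighted sum of the $g_j$. If $D<\infty$, every $W_t$ is positive and
$$D(\pi)=\sum_{t=1}^T\frac{\|Z_t\|^2}{2TW_t^2}.\tag{6}$$
Since $\sum_tW_t\le2n$, convexity gives $\sum_tW_t^{-2}\ge T^3/(4n^2)$.

Let $k=\lfloor K^{\varepsilon/6}\rfloor$, and choose $\lfloor d/k\rfloor$ disjoint groups of $k$ coordinates in each topic. If each $Z_t$ had norm above $\tau k^{-2}$ on each of its groups, (6) would give
$$D(\pi)\ge\frac{TK\tau^2}{16k^5n^2}>\frac{TK^{1-\varepsilon}\tau^2}{n^2}$$
for large $K$. A successful designer therefore makes $Z_t/\tau$ have norm at most $k^{-2}$ on some group. The coefficients of $Z_t/\tau$ are nonnegative integers, not all zero, with sum at most $2n/\tau$.

Given $k$, guess $K$ and the group among polynomially many choices. Use the vectors of Lemma 2 as the noise on that group, and simulate the rest of the pool. The pool has the correct law for every choice of group. A non-negligible success probability thus contradicts Lemma 2.

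For (ii), on $\mathcal E$ we have $H\preceq nL^2I/2$. By Lemma 1(ii), success implies $\|R(\pi)\|<\sigma\eta\tau$. Let $k=\lfloor K^{1/6}\rfloor$, and choose $k^4$ mutually orthogonal $k$-dimensional subspaces orthogonal to $\alpha$. On at least one of them, the projection of $R(\pi)$ has norm at most $\sigma\eta\tau k^{-2}$. Guess $K$ and this subspace as before.

The answer probabilities $p_j(y)$ do not depend on the noise in the guessed subspace. We may therefore first sample all other noise and the answers, aborting if some $p_j(y_j)>1-\eta$. The projections of $s_j/(\sigma\eta)$ are then independent isotropic Gaussians with known means and variances
$$\sigma_j^2=\eta^{-2}\sum_y\big(\mathbf 1\{y=y_j\}-p_j(y)\big)^2\ge1.$$
Request these projections from Lemma 2. Complete the embeddings by sampling the remaining Gaussian noise conditionally on them. On success, the coefficients $c_j=\sum_{i:\pi(i)=j}w_i/\tau$ solve the problem in Lemma 2, which proves the claim. ∎

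The next corollary shows that the barrier is tight and is computational in nature.

**Corollary 2.** *Fix $\varepsilon\in(0,1)$ and integers $a\ge2/\varepsilon$ and $a'\ge3$. Consider the topic model with $K=d^a$, $n=K^{a'}$, $N=n^4$, and $d\to\infty$. Put $\theta=1/\lceil\log n\rceil$, and take any row of the following table.*

| Weights | $\tau$ | $K^2\tau^2/n^2$ |
|---|---|---|
| uniform, $w_i=1$ | $1$ | $K^2/n^2$ |
| linear, $w_i=1+\tau(n-i)$ | $\theta/n$ | $K^2\theta^2/n^4$ |
| window of Corollary 1 | $n^{-c}$, fixed integer $c\ge1$ | $K^2/n^{2+2c}$ |

*(i) A polynomial-time designer attains $D\le CK^2\tau^2/n^2$ with probability $1-O(1/n)$.*

*(ii) Under the lattice assumption, none attains $D\le K^{2-\varepsilon}\tau^2/n^2$ with non-negligible probability.*

*(iii) With probability $1-O(1/n)$, some prompt has $D\le n^{-2n/K}$.*

*Proof:* Part (i) is Corollary 1. Rounding the scores to polynomially many bits changes the residual negligibly and preserves (4) and (5) up to constants. Part (ii) is Theorem 3(i) with $1/a$ in place of $\varepsilon$.

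Part (iii) is a standard second-moment argument, as in [10]. Give each topic $n'=n/T$ positions, and each position its own $M=n^3$ candidates. Put $\delta=n^{-n/K}$. For one topic, let $X$ count the choices with $\|Z_t\|_\infty\le\delta$, and let $v\le4n'$ be the sum of its squared weights. Each choice succeeds with probability at least $(2\delta)^d(2\pi v)^{-d/2}e^{-d\delta^2}$, so $\mathbb EX\ge n^2$.

Suppose two choices agree at exactly $j<n'$ positions. Given the vectors of the first, the second sum is Gaussian with coordinate variance $v'$, and
$$\Big(\frac v{v'}\Big)^{d/2}\le\Big(1+\frac{4j}{n'-j}\Big)^{d/2}\le\Big(\frac{n'}{n'-j}\Big)^{n'}\le(en')^j.$$
Summing over $j$ gives
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le n^{-2}+e^{d\delta^2}(1+en'/M)^{n'}.$$
Chebyshev's inequality and a union bound over the topics give failure probability $O(1/n)$. Finally, (6) gives $D\le\delta^2$. ∎

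*Remark 3:* In this model, the order-blind learner of [1] has three distinct rates: $1/n$ for a typical prompt, $1/n^2$ for efficient design, and an exponential rate for the best prompt. With a window bias, each further bit of weight precision divides the efficiently attainable risk by four, up to the factor $K^\varepsilon$. Theorem 3(ii) shows that the barrier is not special to this model. For example, $\mathcal E$ holds with high probability, with constant $L$ and $\eta$, if the base distribution is uniform, the task and the unperturbed embeddings lie in the unit ball, and $\sigma\le K^{-1/2}$.

## VI. Conclusion

We studied prompt design for a position-weighted version of the maximum-likelihood model of ICL. In the two settings of Theorem 1, the optimal exponent of ordering is attainable in polynomial time with a vanishing bias. In the models of Theorem 3, under the lattice assumption, the precision of the weights limits every efficient designer, however it selects and orders.

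Several questions remain open. In the location model, the upper and lower computational bounds differ by a factor $K^{1+\varepsilon}$. The hardness results do not cover fixed $K$, singular query FIMs, or weights off a polynomial grid. Whether trained LLMs follow the weighted likelihood model is an empirical question that this work does not address.

## Appendix: Proof of Theorem 1(i)

The proof has two phases. A small part of the prompt first makes the residual polynomially small. The remaining demonstrations are then placed one at a time, each contributing almost $\log n$ nats of precision. Each must come from a rare set determined by the current residual, and almost all demonstrations must be used. The difficulty is to keep these rare sets from being exhausted. We do so with the soft local times of Popov and Teixeira [18].

### A. Sampling without exhausting the demonstrations

Let $P$ be the law of a score. An *ideal run* draws $\tilde s_i$ from $P(\cdot\,|A_i)$ for $i\in[n']$, where the set $A_i$ is a function of $\tilde s_1,\dots,\tilde s_{i-1}$. Put $X_i(s)=\mathbf 1_{A_i}(s)/P(A_i)$.

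**Lemma 3.** *Let $0<\zeta<1/2$ and $\ell\ge1$, and suppose $P(A_i)\ge p$ always. Suppose there are deterministic functions $\psi_i$ such that, for every $s$,*
$$\mathbb E[X_i(s)\,|\,\tilde s_1,\dots,\tilde s_{i-\ell-1}]\le\psi_i(s)\quad(i>\ell),\qquad\frac\ell p+\sum_{i>\ell}\psi_i(s)\le(1-2\zeta)M.$$
*From $M$ independent samples of $P$, an algorithm using $O(n'M)$ operations and membership tests successively selects distinct samples $\tilde s_i\in A_i$. It fails with probability at most*
$$(1+n'/p)\exp\big(-\zeta^2pM/(8\ell)\big).$$

*Proof:* For the analysis, extend the samples to an infinite sequence. Give them clocks $t_1<t_2<\cdots$, the arrival times of a unit-rate Poisson process. At step $i$, select the unused sample in $A_i$ with the smallest clock. Subtract this value from the clocks of all unused samples in $A_i$.

The samples and clocks form a Poisson process with intensity $P\otimes dt$. By [18, Prop. 4.1], one step selects a point with law $P(\cdot\,|A_i)$ and subtracts $\xi_i/P(A_i)$, where $\xi_i$ is an independent unit exponential variable. The remaining points form an independent Poisson process with the same intensity. Hence the selections form an ideal run, independent of the $\xi_i$.

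The original clock of the $i$-th selection is $F_i(\tilde s_i)$, where $F_i(s)=\sum_{l\le i}\xi_lX_l(s)$. If all these values are at most $t_M$, the rule makes the same selections when restricted to the given $M$ samples. Given the past and the $\xi_l$, the point $\tilde s_i$ has density at most $1/p$ relative to $P$. Therefore
$$\mathbb P(F_i(\tilde s_i)>t)\le p^{-1}\sup_s\mathbb P(F_{n'}(s)>t).\tag{7}$$

Put $\lambda=\zeta p/\ell$. Averaging $e^{\lambda\ell\xi_iX_i}$ over $\xi_i$ gives $(1-\lambda\ell X_i)^{-1}\le1+\lambda\ell X_i/(1-\zeta)$. Condition successively within each residue class modulo $\ell$, using $X_i\le1/p$ for $i\le\ell$. Combining the classes by Hölder's inequality gives
$$\mathbb Ee^{\lambda F_{n'}(s)}\le\exp\Big(\frac{\lambda(1-2\zeta)M}{1-\zeta}\Big)\le e^{\lambda(1-\zeta)M}.$$
For $t=(1-\zeta/2)M$, this implies $\mathbb P(F_{n'}(s)>t)\le e^{-\lambda\zeta M/2}$. Also $\mathbb P(t_M<t)\le e^{-\zeta^2M/8}$. Summing (7) over $i$ completes the proof. ∎

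### B. The weights and the first phase

Let $\zeta=\varepsilon/22$. Divide the demonstrations, by index, into a first group of $\lceil\zeta n\rceil$, one spare demonstration with score $s_*$, and a reservoir of the remaining $M$. Put $n'=\lfloor(1-7\zeta)M\rfloor$, so $n'\ge(1-9\zeta)n$ for large $n$.

The first group occupies its own positions. These carry the window weights of Corollary 1(iii) for a prompt of that length, with $\theta=n^{-1/4}$ and $\tau=0$. A further $n'$ positions have weights $1+\gamma^{i-1}/n$, $i\in[n']$, where $\gamma<1$ is chosen below. All other weights equal one.

Let $R'$ be the residual of the first group, and let $S$ be the unweighted sum of all other scores. If $\tilde s_1,\dots,\tilde s_{n'}$ occupy the $n'$ special positions, then
$$R(\pi)=R'+S+\frac1n\sum_{i=1}^{n'}\gamma^{i-1}\tilde s_i.$$
Define $v_1=-n(R'+S)$ and $v_{i+1}=(v_i-\tilde s_i)/\gamma$. Telescoping gives
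$$R(\pi)=-\gamma^{n'}v_{n'+1}/n.\tag{8}$$
It thus suffices to keep $v_i$ bounded while making $\gamma$ small.

With probability tending to one, $\|S\|\le\sqrt{nK}\log n$, and Assumptions 1–4 hold for both the first group and the whole prompt. Let $v^*$ be a bounded vector specified below. Apply (3) to the first group with $z=S+v^*/n$. This is allowed because $m_1\delta_1\ge\zeta n^{3/4}/C$. The right side of (3) is below $n^{-2}$ for large $n$. Hence, with probability tending to one,
$$\|v_1-v^*\|\le1/n.\tag{9}$$

In Parts C and D we treat $v_1$ as a fixed vector satisfying (9). Part E accounts for its dependence on the reservoir.

### C. The second phase in case (a)

Since the score density $\varphi$ is continuous almost everywhere, a sufficiently fine dyadic grid contains finitely many disjoint cubes $Q$ such that
$$0<\sup_Q\varphi\le(1+\zeta)\inf_Q\varphi,\qquad\sum_Qq_Q\ge1-\zeta,\qquad q_Q:=\operatorname{vol}(Q)\inf_Q\varphi.$$
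This finite list does not depend on $n$. Let $Q^-$ be the concentric cube of volume $(1-\zeta)\operatorname{vol}(Q)$, and call this common volume $V$.

Fix a schedule $Q_1,\dots,Q_{n'+1}$ in which each cube $Q$ occurs at most $(1-5\zeta)Mq_Q$ times. This is possible for large $n$. Let $v^*$ be the center of $Q_1$, and set
$$\gamma=n^{-(1-\zeta)/K},\qquad A_i=v_i-\gamma Q_{i+1}^-.$$
By induction, $v_i\in Q_i^-$. Since $\gamma\to0$, we have $A_i\subset Q_i$ for large $n$. Thus $P(A_i)\ge(1-\zeta)q_{Q_i}\gamma^K$, and $p$ can be taken of order $n^{-1+\zeta}$.

In an ideal run, the conditional density of $v_i$ given $v_{i-1}$ is at most $(1+\zeta)/V$. The event $s\in A_i$ means $v_i\in s+\gamma Q_{i+1}^-$, so it has conditional probability at most $(1+\zeta)\gamma^K$. We can therefore take $\ell=1$ and
$$\psi_i(s)=\frac{(1+\zeta)\mathbf 1\{s\in Q_i\}}{(1-\zeta)q_{Q_i}}.$$
The schedule gives $\sum_i\psi_i(s)\le(1-3\zeta)M$, and $\ell/p=o(M)$. By Lemma 3, the failure probability is at most $\exp(-n^{\zeta-o(1)})$.

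### D. The second phase in case (b)

Here the refinement step is similar to that of [16]. Put $v^*=0$, $\nu=\log^{-2}n$, and
$$K'=(1+\nu)K,\qquad\rho^2=2(1-\zeta)\log n,\qquad B=K'/\rho,\qquad\gamma^2=1-\rho^2/K'.$$
With $u_i=v_i/\|v_i\|$, chosen arbitrarily if $v_i=0$, define
$$A_i=\{s:\ u_i^{\mathrm T}s\ge\rho,\ \|s\|^2\le K'\}.$$
If $\|v_i\|\le B$ and $s\in A_i$, convexity in $\|v_i\|$ gives
$$\|v_i-s\|^2\le\|v_i\|^2-2\rho\|v_i\|+K'\le\max\{K',B^2-K'\}=\gamma^2B^2.$$
Thus $\|v_i\|\le B$ throughout.

Let $\bar\Phi$ be the standard normal tail. We have $\nu K\gg\sqrt K+\log n$. The norm constraint therefore has probability $1-o(1)$ given the half-space constraint, and
$$p:=P(A_i)=(1-o(1))\bar\Phi(\rho)=n^{-1+\zeta-o(1)}.$$

We next show that the direction $u_i$ forgets its past. Couple two ideal runs whose states have equal norms and directions $u,u'$. Let $O$ be a planar rotation taking $u$ to $u'$, and let $\Pi$ project onto its plane. If the first run draws $s$, let the second draw $Os$. The new states again have equal norms, and their directions satisfy
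$$\|u_+'-u_+\|^2=\|u'-u\|^2\|\Pi u_+\|^2\le\|u'-u\|^2\Big(1-\frac{\|(I-\Pi)s\|^2}{B^2}\Big).$$
Given only the half-space constraint, $(I-\Pi)s$ is standard normal in dimension $K-2$. Hence $\mathbb E\|(I-\Pi)s\|^2\ge K/2$ for large $n$. The expected squared distance between the directions thus contracts by a factor $1-1/K$ or better at each step.

Let $\ell=\lceil10K\log n\rceil$, and start the second run from a uniformly rotated copy of the state at time $i-\ell$. Given that state, $u_i'$ is uniform on the sphere, and $\mathbb P(\|u_i-u_i'\|>n^{-2})\le4n^{-6}$.

Fix $s$ with $\|s\|^2\le K'$, since other points belong to no $A_i$. A uniform direction has the law of $g/\|g\|$ for standard normal $g$, and is independent of $\|g\|$. Therefore
$$\mathbb P\big(u_i'^{\,\mathrm T}s\ge\rho-1/n\big)\le\frac{\bar\Phi\big((\rho-1/n)\sqrt{(1-\nu)/(1+\nu)}\big)}{\mathbb P(\|g\|^2\ge(1-\nu)K)}=(1+o(1))p,$$
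where we used $\nu\rho^2\to0$. The conditional probability of $s\in A_i$ is thus at most $(1+o(1))p+4n^{-6}$, so we can take $\psi_i=1+\zeta$.

Since $K\le n^{\zeta/3}$, we have $\ell/p=o(M)$. By Lemma 3, the failure probability is at most $\exp(-n^{2\zeta/3-o(1)})$.

### E. Dependence between the phases

The vector $v_1$ depends on the reservoir through $S$. The algorithm, however, uses the spare score $s_*$ only through $S$. Given everything else, the law of $S$ restricted to the event $\varphi(s_*)\le n$ has density at most $n$.

If $S$ is replaced by a constant, $v_1$ becomes independent of the reservoir, and Parts C and D apply whenever (9) holds. Integrating over this constant gives
$$\mathbb P\big(\text{(9) holds, the second phase fails},\ \varphi(s_*)\le n,\ S\in[-n,n]^K\big)\le n(2n)^K\exp(-n^{2\zeta/3-o(1)}).$$
The right side tends to zero because $K\le n^{\zeta/3}$. Each of the three side conditions has probability tending to one, so both phases succeed with probability tending to one.

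In both cases, $\gamma\le n^{-(1-2\zeta)/K}$ and $\|v_{n'+1}\|\le n$ for large $n$. Equation (8) then gives $\|R(\pi)\|\le n^{-(1-11\zeta)n/K}$. Lemma 1(i) with $\lambda=n/4$ yields $D(\pi)\le n^{-(2-\varepsilon)n/K}$ for large $n$. ∎
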